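# How Perfect Can a Deleted Point Be? Sharp Limits and Exact Deletion for Linear Regression with Noisy SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The perfect deleted point problem of Xia, Wang and Cheng asks for a training point whose removal leaves the distribution of the model unchanged after one noisy gradient step. We determine how closely this goal can be met when exactly one point must be removed and nothing else in the update may be altered. Suppose first that the initial weight is fixed and every point has signal-to-noise ratio at most $s$. The optimal worst-case membership advantage is then $\Theta(s)$ for deterministic rules, $\Theta(s^2)$ for randomized rules, and $\exp(-(\pi^2/2+o(1))/s^2)$ for rules that see the noise, uniformly in the dimension and the sample size. Suppose instead that the current weight is Gaussian, as it is after any earlier noisy step. We prove that a rule seeing only the data and this weight can achieve advantage exactly zero, even if the step adds no noise. This holds for generic datasets at small learning rates, and for large samples at a fixed learning rate.

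## 1 INTRODUCTION

A learner who wants to shrink a training set would like to remove points that the trained model does not miss. Xia et al. (2024) formalize this for one step of noisy gradient descent in linear regression. Removing a point shifts the Gaussian distribution of the next weight. Their algorithm measures this shift by a signal-to-noise ratio and uses it to select a *perfect deleted point*.

The ideal behind the name is that the two weight distributions coincide. From a fixed initial weight, a prescribed point achieves this only if its gradient equals the average gradient. A learner, however, can randomize the choice or adapt it to the state of training. This leads to the question:

<p align="center"><i>If exactly one point must be deleted, how close to invisible can the deletion be?</i></p>

Sections 2 and 3 give the background and the model. Section 4 states the results, Section 5 discusses their consequences, and Section 6 gives an example. Section 7 lists what remains open. The main proofs are in the appendices.

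**Our Contributions:**

1. We find the optimal worst-case advantage from a fixed initial weight for three classes of rules. For the largest class we obtain the exact exponent, by an explicit rule that works in every dimension (Theorem 1).
2. We prove that exactly perfect deletion of one point is possible from a Gaussian weight, without access to the noise of the step (Theorem 2).
3. We prove a general selection result behind Theorem 2. From a balanced, nondegenerate finite family of affine maps near the identity, one map can always be chosen so that the Gaussian measure is preserved exactly (Lemma 3).

## 2 RELATED LITERATURE

**Data deletion.** In machine unlearning the point to be removed is prescribed, and the learner may change the algorithm. For example, Benarroch et al. (2026) calibrate additional noise to the individual point. In the problem of Xia et al. (2024), the algorithm is prescribed and the learner chooses the point. We keep this convention, and we measure success by membership advantage (Yeom et al., 2018).

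**Moves that preserve a Gaussian.** The closest mathematical work concerns steps along one line. Liu et al. (2022) construct Gaussian-preserving walks with steps $\{0,\pm1\}$ and $\{\pm1,2\}$, and observe that parity rules out steps $\{\pm1\}$. Smirnov (2024) computes the defect for steps $\pm s$, which is asymptotic to $\frac4\pi e^{-\pi^2/(2s^2)}$. Our Lemma 2 is their parity argument. The new part of Theorem 1 is that no centered set of steps, in any dimension, has a worse exponent. Such a set need not contain two collinear steps, so those walks do not apply.

Chewi et al. (2022) preserve a Gaussian using a whole sphere of steps. Mendelson et al. (2024) find the radius at which adaptive shifts from a highly symmetric set become detectable. Song (2026) and Hua et al. (2026) write subgaussian vectors as sums of Gaussian vectors. Three summands suffice after rescaling, whereas an invisible shift is a sum of two.

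**Random maps.** Bahsoun and Góra (2005) give conditions under which maps chosen with position-dependent probabilities have an invariant density. Stenflo (2012) constructs maps that have a prescribed stationary law. In Lemma 3, both the maps and the law are prescribed.

**Borrowed tools.** Our trial probabilities use the Bernoulli function, as in the flux of Scharfetter and Gummel (1969). The duality step is a form of the theorem of Strassen (1965). The use of commutators to make very small moves comes from the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006), and we combine it with smoothing in the manner of Nash and Moser.

We also need some standard facts on Gaussian polynomials. Let $Z,Z'$ be independent $N(0,I_d)$ vectors. The *Wick form* of a polynomial $P$ is ${:}P{:}(z)=\mathbb E\,P(z+iZ')$.

**Lemma 1** (Wick forms and hypercontractivity; Janson, 1997, Chapters 3 and 5). *We have $\mathbb E[{:}P{:}(Z)e^{\langle\zeta,Z\rangle-|\zeta|^2/2}]=P(\zeta)$. If $P$ is homogeneous of degree $j$, then ${:}P{:}(Z)$ lies in the $j$-th Wiener chaos. If $P$ is a product of $j$ linear forms of norm at most $s$, then*
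$$\|{:}P{:}(Z)\|_2\le\sqrt{j!}\,s^j,\qquad \|{:}P{:}(Z)\|_p\le p^{j/2}\sqrt{j!}\,s^j\quad(p\ge1).$$

## 3 PROBLEM SETUP

### 3.1 Deletion rules

The dataset $D_0$ consists of $n\ge2$ points $(x_v,y_v)\in\mathbb R^d\times\mathbb R$. Let $w_1$ be the weight after one step from $w_0$ on $D_0$. Let $w_1^{(v)}$ be the weight after the same step with point $v$ removed.

**Definition 1** (Deletion rule). A deletion rule selects an index $V\in\{1,\dots,n\}$. It is

- *deterministic* if $V$ is a function of the data and $w_0$;
- *randomized* if it may also use independent coins;
- *noise-aware* if it may also use the noise of the step.

Rules know all parameters of the problem.

**Definition 2** (Advantage). The advantage of a rule is the total variation distance
$$\mathrm{Adv}(V)=\sup_{\mathcal E}\big|\Pr[w_1\in\mathcal E]-\Pr[w_1^{(V)}\in\mathcal E]\big|.$$
The rule is *perfect* if $\mathrm{Adv}(V)=0$.

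This is the best advantage of an observer who knows the data and the rule and sees the new weight. The observer does not see $V$, or the realized $w_0$ when it is random.

### 3.2 Assumptions

1. The loss is the squared error. Its gradient at point $v$ is $g_v(w)=2(\langle w,x_v\rangle-y_v)x_v$, and $\bar g=\frac1n\sum_v g_v$.
2. A step uses the average gradient of the points present, a learning rate $\gamma>0$, and independent noise $\eta\sim N(0,\sigma^2I)$. Therefore
$$w_1=w_0-\gamma(\bar g(w_0)+\eta),\qquad w_1^{(v)}=w_1+\frac{\gamma}{n-1}\big(g_v(w_0)-\bar g(w_0)\big).\tag{1}$$
3. A rule cannot abstain, reweight points, or modify the noise.

## 4 KEY THEORETICAL RESULTS

### 4.1 Notations

We write $\varphi$ for the standard Gaussian density on $\mathbb R^d$ and $\Phi$ for the standard normal distribution function. The Bernoulli function is $\beta(t)=t/(e^t-1)$, with $\beta(0)=1$. It is positive and decreasing, and
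$$\beta(t)e^t=\beta(-t)=\beta(t)+t.\tag{2}$$

For fixed $w_0$ and $\sigma>0$, put
$$Z=-\eta/\sigma,\qquad \delta_v=\frac{g_v(w_0)-\bar g(w_0)}{(n-1)\sigma},\qquad d_v=|\delta_v|.$$
Then $\sum_v\delta_v=0$, and $\mathrm{Adv}(V)$ is the distance between the laws of $Z$ and $Z+\delta_V$.

The number $d_v$ is the signal-to-noise ratio as defined in Lemma 3 of Xia et al. The proof of that lemma interchanges the power and the Type II error. The correct advantage at level $\alpha$ is $1-\alpha-\Phi(\Phi^{-1}(1-\alpha)-d_v)$, which increases with $d_v$. Our lower bounds apply to their algorithm whichever point it returns.

### 4.2 The limit for a fixed initial weight

One dataset defeats every rule.

**Lemma 2** (Parity obstruction). *Let $n$ be even and all $x_v=e_1$. Let half the labels equal $y>0$ and half equal $-y$, and put $c=2\gamma y/(n-1)$. If the first coordinate of $w_1$ is Gaussian with variance $\tau^2$, then every noise-aware rule has $\mathrm{Adv}(V)\ge e^{-\pi^2\tau^2/(2c^2)}$.*

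*Proof.* By (1), every deletion shifts $w_1$ by $\pm ce_1$. It therefore reverses the sign of $\cos(\pi\langle w_1-\mathbb Ew_1,e_1\rangle/c)$. This statistic is bounded by $1$ and has mean $e^{-\pi^2\tau^2/(2c^2)}$. ∎

For each class of rules, take the infimum of the advantage over the class. Then take the supremum over all $n$, $d$ and all instances with fixed $w_0$ and $\max_v d_v\le s$. Call the results $\mathcal A_{\rm det}(s)$, $\mathcal A_{\rm rand}(s)$ and $\mathcal A_{\rm noise}(s)$.

**Theorem 1** (Optimal advantage). *As $s\to0$,*
$$\mathcal A_{\rm det}(s)=2\Phi(s/2)-1,\qquad \mathcal A_{\rm rand}(s)=\Theta(s^2),\qquad \mathcal A_{\rm noise}(s)=\exp\Big(-\frac{\pi^2/2+o(1)}{s^2}\Big).$$

*Proof.* See Appendix A. ∎

The first two statements are elementary. For the third, consider
$$Q_v(\zeta)=\frac{\beta(\langle\zeta,\delta_v\rangle)}{\frac1n\sum_u\beta(\langle\zeta,\delta_u\rangle)}.$$
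By (2) and $\sum_v\delta_v=0$,
$$\frac1n\sum_vQ_v(\zeta)=1,\qquad \frac1n\sum_vQ_v(\zeta)e^{\langle\zeta,\delta_v\rangle}=1.\tag{3}$$
These are the Laplace transforms of our two requirements: the deletion probabilities sum to one, and the shifted vector is Gaussian. Algorithm 1 inverts the transform after truncation.

> **Algorithm 1: Delete a point with the optimal exponent**
>
> **Input:** $\delta_1,\dots,\delta_n$ of norm at most $s$, the vector $Z$, and a parameter $0<r<\pi$.
>
> 1. Set $N=\lfloor r^2/s^2\rfloor$.
> 2. Let $q_v$ be the Wick form of the degree-$N$ Taylor polynomial of $Q_v$ at $0$.
> 3. Return $v$ with probability proportional to $\max\{q_v(Z),0\}$.

### 4.3 Exact deletion from a Gaussian weight

For fixed $w_0$, a randomized rule has $\mathbb E|Z+\delta_V|^2=d+\mathbb E\,d_V^2$. It cannot be perfect unless some $d_v$ vanishes. This changes when $w_0$ is random.

Let $\mathrm{Sym}_d$ denote the symmetric $d\times d$ matrices.

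**Definition 3** (Spanning dataset). A dataset is *spanning* if the pairs $\xi_v=(x_vx_v^\top,y_vx_v)$ affinely span $\mathrm{Sym}_d\times\mathbb R^d$.

This is an open condition. The polynomials $1$, $x_ix_j$ $(i\le j)$ and $yx_i$ are linearly independent, so almost every dataset with $n\ge(d+1)(d+2)/2$ is spanning.

**Theorem 2** (Exactly perfect deletion). *Given the data, let $w_0\sim N(m,\Sigma)$ with $\Sigma\succ0$.*

1. *If $D_0$ is spanning, there is $\gamma_0=\gamma_0(D_0,m,\Sigma)>0$ such that a perfect randomized rule exists for every $\gamma\le\gamma_0$.*
2. *Let $D_0$ consist of the first $n$ terms of an i.i.d. sequence with a density on $\mathbb R^{d+1}$ and finite second moments. Fix any $\gamma$ for which $I-2\gamma\,\mathbb E[xx^\top]$ is invertible. Suppose $(m,\Sigma)$ converges almost surely, with a positive definite limiting covariance. Then almost surely a perfect randomized rule exists for all large $n$.*

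*In both cases the same rule is perfect for every noise level $\sigma\ge0$ of the step.*

*Proof.* See Appendix B.1. ∎

Part 2 covers a Gaussian initialization. It also covers the weight after any fixed positive number of noisy steps on $D_0$ from a fixed start. That weight has covariance at least $\gamma^2\sigma^2I$, and its mean and covariance are polynomials in the empirical moments. By Lemma 2, some assumption on the data is necessary.

Theorem 2 rests on the next lemma. We identify an affine vector field $X(z)=Az+b$, also written $(A,b)$, with the matrix $\left(\begin{smallmatrix}A&b\\0&0\end{smallmatrix}\right)$. Its operator norm is $|X|$.

**Lemma 3** (Gaussian-preserving selection). *Let $X_v=(A_v,b_v)$ be finitely many affine fields, and let $\mu$ be a probability vector, with*
$$|X_v|\le K,\qquad \mu_v\ge1/K,\qquad \sum_v\mu_vX_v=0.$$
*Call a field* available *if it equals $\sum_vc_vX_v$ with $\sum_v|c_v|\le K$. Suppose that, for all unit vectors $a,b$, the following are available:*

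- *the constant field $b$;*
- *the field $z\mapsto z$;*
- *some field whose linear part sends $a$ to $b$.*

*Then, for $0<\varepsilon\le\varepsilon_0(d,K)$, an index $V$ can be chosen from $Z\sim N(0,I_d)$ and independent coins so that $Z+\varepsilon X_V(Z)\sim N(0,I_d)$.*

*Proof.* See Appendix B.2. ∎

In Lemma 2 the two deletion maps commute and generate a lattice, which a periodic test detects. Under the hypotheses of Lemma 3, commutators of the maps give moves at arbitrarily small scales. These moves remove the error left by an approximate rule.

## 5 MAIN INSIGHTS

### 5.1 Training loss

Under a perfect rule, every function of the new weight keeps its distribution. This includes the empirical risk on $D_0$ and the risk on any test distribution. In the setting of Theorem 2, deleting one point therefore costs nothing by any such measure. This is so even though, in general, each individual deletion changes the model.

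### 5.2 Noise level and privacy

Let $G$ bound $|g_v(w_0)-\bar g(w_0)|$, and suppose the advantage must be at most $\alpha$, with $\alpha\to0$. By Theorem 1, the worst-case noise level needed is of order $G/(n\alpha)$ for deterministic rules and $G/(n\sqrt\alpha)$ for randomized rules. For noise-aware rules it is
$$\sigma=(1+o(1))\,\frac{G\sqrt{2\log(1/\alpha)}}{\pi(n-1)},$$
and no method of selecting the point improves the constant.

These results hide the fact that a deletion occurred. They give no privacy guarantee to the deleted point, since the rule reads the whole dataset.

## 6 EXAMPLE

The synthetic data of Xia et al. have $d=1$, features in $[0,10]$, Gaussian label noise, and $\gamma=0.01$. With uniform features, $1-2\gamma\,\mathbb E x^2=1/3$. Part 2 of Theorem 2 thus applies to any fixed step after the first. For all large samples, one point can be removed at that step with no change in the law of its output. We do not claim that their sample size of $200$ is large enough.

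## 7 CONCLUSION

From a fixed weight, the best worst-case advantage for deleting one point has exponent exactly $\pi^2/(2s^2)$. From a Gaussian weight, the advantage can be zero.

Our results concern a single step. The perfect rule is obtained by duality, and its thresholds are not explicit. We also make no claim that Algorithm 1 is efficient. Computing such rules quickly, and keeping exactness through later steps, remain open.

## A Proofs for Section 4.2

### A.1 The elementary bounds in Theorem 1

A fixed index $v$ has advantage $2\Phi(d_v/2)-1$. In Lemma 2, choose $y$ so that all $\delta_v=\pm se_1$. This proves the formula for $\mathcal A_{\rm det}$. Since $c/\tau=s$ on this dataset, it also gives $\mathcal A_{\rm noise}(s)\ge e^{-\pi^2/(2s^2)}$.

On the same dataset, any randomized rule changes the mean of the cosine of the first coordinate from $e^{-1/2}$ to $e^{-1/2}\cos s$. Hence $\mathcal A_{\rm rand}(s)\ge(1-\cos s)/(2\sqrt e)$.

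On any dataset, a uniform index has $\chi^2$-divergence $n^{-2}\sum_{u,v}e^{\langle\delta_u,\delta_v\rangle}-1$. The exponents average to zero and lie in $[-s^2,s^2]$. By convexity, the divergence is at most $\cosh(s^2)-1$. Hence $\mathcal A_{\rm rand}(s)\le\frac12\sqrt{\cosh(s^2)-1}$.

### A.2 Analysis of Algorithm 1

Fix $r<R<\pi$. Constants depend only on $r$ and $R$, and $s$ is small in terms of them. We prove
$$\mathrm{Adv}(V)\le CN^{1/4}e^{-N/2}.$$
Letting $r\uparrow\pi$ then completes the proof of Theorem 1. We use repeatedly that $s^2N\le r^2$ and $j!\le e\sqrt j\,(j/e)^j$ for $j\ge1$.

**Step 1: Coefficients.** We have
$$\beta(t)=1-\frac t2+\sum_{k\ge1}\beta_{2k}t^{2k},\qquad \kappa(x):=\sum_{k\ge1}|\beta_{2k}|x^{2k}=1-\frac x2\cot\frac x2,$$
so $\kappa(x)<1$ for $0\le x<\pi$. Put $t=\langle\zeta,\delta_v\rangle$ and $m_k=\frac1n\sum_u\langle\zeta,\delta_u\rangle^k$. Since $m_1=0$,
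$$Q_v=\beta(t)\Big/\Big(1+\sum_{k\ge1}\beta_{2k}m_{2k}\Big).$$

Expand the denominator as a geometric series. The part $Q_{v,j}$ of degree $j$ in $\zeta$ is a polynomial in $t,m_2,m_4,\dots$. Its absolute coefficients sum to at most $a_j$, where
$$\sum_ja_jx^j=\frac{1+x/2+\kappa(x)}{1-\kappa(x)}.$$
This series converges at $R$, so $a_j\le CR^{-j}$. Each monomial is an average of products of $j$ linear forms of norm at most $s$. By Lemma 1, $H_j={:}Q_{v,j}{:}(Z)$ satisfies
$$\|H_j\|_p\le Cp^{j/2}\sqrt{j!}\,(s/R)^j.\tag{4}$$

By (3), $\sum_vq_v=n$. The probabilities $p_v$ used by the algorithm therefore satisfy $\sum_v|p_v-q_v/n|=\frac2n\sum_v(q_v)_-$, where $q_-=\max\{-q,0\}$. Define $h$ by $h\varphi=\frac1n\sum_v(q_v\varphi)(\cdot-\delta_v)$. Then
$$\mathrm{Adv}(V)\le\tfrac12\|h(Z)-1\|_2+\max_v\mathbb E\,(q_v(Z))_-.\tag{5}$$

**Step 2: Truncation error.** By Lemma 1,
$$\mathbb E\big[h(Z)e^{\langle\zeta,Z\rangle-|\zeta|^2/2}\big]=\frac1n\sum_v\sum_{i\le N}Q_{v,i}(\zeta)e^{\langle\zeta,\delta_v\rangle}.$$
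The chaos components of $h(Z)$ are the Wick forms of the homogeneous parts of the right side. By (3), the constant part is $1$ and the parts of degrees $1,\dots,N$ vanish.

For $l\ge1$, the absolute coefficients of the part of degree $N+l$ sum to at most
$$\sum_{i\le N}\frac{a_i}{(N+l-i)!}\le Cr^{-N-l}\sum_{k\ge l}\frac{r^k}{k!}\le\frac{Cr^{-N}}{l!}.$$
Since $(N+l)!\le N!\,(N+1)^l\,l!$, Lemma 1 gives
$$\|h(Z)-1\|_2\le C\Big(\frac sr\Big)^N\sqrt{N!}\,\sum_{l\ge1}\frac{(s\sqrt{N+1})^l}{\sqrt{l!}}\le CN^{1/4}e^{-N/2}.$$

**Step 3: Negativity from high degrees.** Fix $v$. For $1\le j\le N$, take $p=N/j$ in (4). This gives $\|H_j\|_p\le\tau_je^{-j/2}$, where $\tau_j=Cj^{1/4}(r/R)^j$ is summable. Hence
$$\mathbb E\big[|H_j|\mathbf 1_{|H_j|>\tau_j}\big]\le\tau_j\,\mathbb E(|H_j|/\tau_j)^p\le\tau_je^{-N/2}.\tag{6}$$

**Step 4: Negativity from low degrees.** Fix an even $J\ge2$, independent of $s$, such that
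$$\sum_{j>J}(\tau_j+a_jr^j)<\beta(\pi)/4.$$
Put $L=\sum_{j\le J}H_j$. Evaluate $t$ and the $m_k$ at $\zeta=Z$, and let $\mathcal G$ be the event that $|t|\le r$ and $m_J\le r^J$. Jensen's and Markov's inequalities give, for $N\ge J$,
$$\Pr[\mathcal G^c]\le2(s/r)^N\,\mathbb E|Z_1|^N\le Ce^{-N/2}.$$

On $\mathcal G$ we have $m_{2k}\le r^{2k}$ for $2k\le J$. The sum $\sum_{j\le J}Q_{v,j}(Z)$ is the degree-$J$ truncation of
$$\beta(t)\Big/\Big(1+\sum_{2k\le J}\beta_{2k}m_{2k}\Big).$$
This ratio is at least $\beta(\pi)/2$, because its denominator lies in $(0,2)$. Truncation changes it by at most $\sum_{j>J}a_jr^j$.

To pass to Wick forms, put
$$\lambda=|\langle Z',\delta_v\rangle|+\Big(\frac1n\sum_u|\langle Z',\delta_u\rangle|^J\Big)^{1/J},$$
so that $\|\lambda\|_J\le Cs$. On $\mathcal G$, for $j\le J$, binomial expansion and Hölder's inequality give
$$|Q_{v,j}(Z+iZ')-Q_{v,j}(Z)|\le a_j\big((r+\lambda)^j-r^j\big).$$
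The right side has mean $O(s)$. Thus $L\ge\sum_{j>J}\tau_j$ on $\mathcal G$ when $s$ is small, and so
$$(q_v(Z))_-\le(|L|+C)\mathbf 1_{\mathcal G^c}+\sum_{J<j\le N}|H_j|\mathbf 1_{|H_j|>\tau_j}.$$
By (4), $\|L\|_N\le C$. The first term therefore has mean at most $C\Pr[\mathcal G^c]^{1-1/N}\le Ce^{-N/2}$. The second is controlled by (6). Together with (5) and Step 2, this proves the bound. ∎

## B Proofs for Section 4.3

### B.1 Proof of Theorem 2

Put $\varepsilon=\gamma/(n-1)$, $\bar\xi=\frac1n\sum_v\xi_v$ and $M=I-\frac{2\gamma}n\sum_vx_vx_v^\top$. We let $\gamma\to0$ in part 1 and $n\to\infty$ in part 2. In both cases $\varepsilon\to0$, while $m$, $M^{\pm1}$ and $\Sigma^{\pm1}$ are eventually bounded.

We first find fixed points $\xi_1,\dots,\xi_k$ whose convex hull contains a ball of fixed radius around $\bar\xi$. In part 1, take $k=n$.

In part 2, the law of $\xi$ lies in no affine hyperplane, because the data have a density. So $\mathbb E\xi$ is interior to the convex hull of the support, and hence to the hull of finitely many support points. Almost surely the sample is dense in the support and $\bar\xi\to\mathbb E\xi$. This gives one $k$ that works for all large $n$.

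It follows that $\bar\xi=\sum_{v\le k}\mu_v\xi_v$ for a probability vector $\mu$ bounded away from zero. It also follows that every bounded element of $\mathrm{Sym}_d\times\mathbb R^d$ is a combination of the $\xi_v-\bar\xi$, $v\le k$, with bounded coefficients.

Write $w_0=m+\Sigma^{1/2}z$, and define a linear map into affine fields by
$$\mathcal L(S,u)(z)=2\Sigma^{-1/2}M^{-1}\big(S(m+\Sigma^{1/2}z)-u\big).$$
Let $X_v=\mathcal L(\xi_v-\bar\xi)$, so that $\sum_v\mu_vX_v=0$. The three kinds of fields in Lemma 3 have bounded preimages under $\mathcal L$:

- Constant fields come from $S=0$.
- The field $z\mapsto z$ comes from $(M/2,Mm/2)$.
- A linear part sending $a$ to $b$ comes from a symmetric $S$ with $S\Sigma^{1/2}a=M\Sigma^{1/2}b/2$. A bounded multiple of a reflection or of the identity does this.

So Lemma 3 applies with a fixed $K$.

The noiseless step $F(w)=w-\gamma\bar g(w)$ has linear part $M$. By (1),
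$$w_1^{(v)}=F\big(m+\Sigma^{1/2}(z+\varepsilon X_v(z))\big)-\gamma\eta.$$
Choose $V$ from $z$ by Lemma 3. Then $z+\varepsilon X_V(z)$ is standard Gaussian and independent of $\eta$. Hence $w_1^{(V)}$ has the law of $w_1$. ∎

### B.2 Proof of Lemma 3

Constants $c,C>0$ depend only on $d$ and $K$, and $\varepsilon$ is taken small after all other parameters are chosen. Write
$$T_v=\mathrm{id}+\varepsilon X_v,\qquad\langle z\rangle=(1+|z|^2)^{1/2},\qquad\rho(z)=1+\varepsilon|z|^2.$$
Let $B_R$ be the centered ball of radius $R$. For an affine map $T$ near the identity, $\det T$ is the determinant of its linear part, and $T_*\psi=(\psi\circ T^{-1})/\det T$. This operation acts componentwise on vector fields. Testing against a smooth function shows that, for a small affine field $Y$,
$$(\mathrm{id}+Y)_*\psi-\psi=-\operatorname{div}\int_0^1(\mathrm{id}+tY)_*(\psi Y)\,dt.\tag{7}$$

For each unit vector $a$, there are indices $u,v$ with
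$$\langle a,A_ua\rangle\ge K^{-2},\qquad\langle a,A_va\rangle\le-K^{-2}.\tag{8}$$
Indeed, some available linear part fixes $a$, so one of the numbers $\langle a,A_va\rangle$ has modulus at least $1/K$. Their $\mu$-average is zero, and each $\mu_v\ge1/K$.

**Step 1: Duality.** We need measurable $p_v\ge0$ with $\sum_vp_v=1$ and $\sum_v(T_v)_*(p_v\varphi)=\varphi$. The families with $p_v\ge0$ and $\sum_vp_v=1$ form a convex, weak-* compact set in $L^\infty$. The densities they produce therefore form a convex, weakly compact set in $L^1$. By Hahn–Banach, it suffices to prove, for every bounded Borel $f$, that
$$\int\varphi\,\max_vf\circ T_v\ge\int\varphi f.\tag{9}$$

Fix $f$ and put $r_v=\max_uf\circ T_u-f\circ T_v\ge0$. We will choose a trial splitting $\varphi=\sum_v\varphi_v$ with $\varphi_v>0$. Define
$$\Omega=\sum_v\int\varphi_vr_v\ge0,\qquad\Delta=\sum_v(T_v)_*\varphi_v-\varphi.$$
The left side of (9) minus the right side equals $\Omega+\int f\Delta$. So it is enough to prove
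$$\Big|\int f\Delta\Big|\le C\varepsilon\,\Omega.\tag{10}$$

We will transport $\Delta$ by the *moves* $G_{uv}=T_vT_u^{-1}$. Since $|f\circ T_v-f\circ T_u|\le r_u+r_v$,
$$\Big|\int f\big((G_{uv})_*\psi-\psi\big)\Big|\le\int|\psi|\,|f\circ G_{uv}-f|\le2\int|\psi\circ T_u|\,(r_u+r_v).\tag{11}$$

**Step 2: The trial splitting.** Define
$$\ell_v(z)=\log\frac{\varphi(z)}{\varphi(T_vz)\det T_v},\qquad N=\sum_v\mu_v\beta(\ell_v),\qquad\varphi_v=\frac{\mu_v\beta(\ell_v)}N\,\varphi.$$
Here $\ell_v$ equals $\varepsilon(\langle z,X_v(z)\rangle-\operatorname{tr}A_v)$ plus a quadratic polynomial with coefficients $O(\varepsilon^2)$. The first term cancels in $\sum_v\mu_v\ell_v$.

We have $1-t/2\le\beta(t)\le1+|t|$. Outside a fixed ball, (8) gives some $v$ with $\ell_v(z)\le-c\varepsilon|z|^2$. Inside that ball, every $\ell_v$ is $O(\varepsilon)$. Hence $c\rho\le N\le C\rho$.

Put $R_v=\beta(-\ell_v)/N$. By (2),
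$$\frac\Delta\varphi=\sum_v\mu_v\big(R_v\circ T_v^{-1}-R_v\big)+\frac1N\sum_v\mu_v\ell_v.$$
Each derivative of $\beta$ of positive order is bounded. Thus $R_v\le C$ and $|\nabla R_v|\le C\varepsilon\langle z\rangle/\rho$, and $|\partial^\alpha R_v|\le C_\alpha\varepsilon\langle z\rangle^{|\alpha|}$ for $|\alpha|\ge1$. The last bound also holds for $1/N$. Since $|T_v^{-1}z-z|\le C\varepsilon\langle z\rangle$, we obtain
$$|\Delta|\le C\varepsilon^2\langle z\rangle^2\varphi/\rho,\qquad|\partial^\alpha\Delta|\le C_\alpha\varepsilon^2\langle z\rangle^{|\alpha|+2}\varphi,\qquad\int\Delta=0.\tag{12}$$

**Step 3: Moving the error into a bounded region.** We construct $\Delta'$, supported in a fixed ball, such that
$$\int\Delta'=0,\qquad\|\Delta'\|_{C^{10}}\le C\varepsilon^2,\qquad\Big|\int f(\Delta-\Delta')\Big|\le C\varepsilon\Omega.\tag{13}$$

*Inward moves.* Let $\theta\ge0$ be smooth, equal to $0$ below $1/2$ and to $1$ above $1$. With $a=y/|y|$, the functions
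$$\theta(K^2\langle a,A_ua\rangle)\,\theta(-K^2\langle a,A_va\rangle)$$
have sum at least $1$, by (8). Divide them by their sum, and multiply by a smooth cutoff that is $0$ on $B_R$ and $1$ outside $B_{2R}$. Call the result $\chi_G$, where $G=G_{uv}$. Give the remaining weight to $G=\mathrm{id}$, so that $\sum_G\chi_G=1$. All derivatives of positive order of the $\chi_G$ are $O(\langle y\rangle^{-1})$.

Take $R$ to be a large constant. For $y$ in the support of $\chi_{G_{uv}}$ and $z=T_u^{-1}y$, first-order expansion gives
$$\ell_u(z)\ge c\varepsilon|y|^2,\qquad\ell_v(z)\le-c\varepsilon|y|^2,\qquad|G_{uv}y|^2\le(1-c\varepsilon)|y|^2.\tag{14}$$
So $\beta(-\ell_u(z))$ and $\beta(\ell_v(z))$ are both at least $cN(z)$. Since $\varphi(z)=e^{\ell_u(z)}\varphi(y)\det T_u$, identity (2) yields
$$\min\{\varphi_u(z),\varphi_v(z)\}\ge c\,\varphi(y).\tag{15}$$

Define the positive operator $P\psi=\sum_GG_*(\chi_G\psi)$. We have $\sum_G\chi_G\circ G^{-1}=1+O(\varepsilon)$. With (14), this gives $P\varphi\le(1+C\varepsilon)\varphi$ everywhere. It also gives $P\varphi\le e^{-c\varepsilon|y|^2}\varphi$ outside $B_{R_1}$, for a constant $R_1\ge2R$.

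*Absorption.* Let $\Lambda$ be a large constant. Take a smooth $\kappa$ with $0\le\kappa\le\Lambda$, equal to $\Lambda$ on $B_{2R_1}$ and supported in $B_{3R_1}$. Put $\tilde P\psi=P((1-\varepsilon\kappa)\psi)$.

On $B_{R_1}$ we have $\tilde P\varphi\le(1-\varepsilon)\varphi$. Outside it we use $1-e^{-t}\ge t/(1+t)$. Together these give
$$\varphi-\tilde P\varphi\ge c\varepsilon\langle y\rangle^2\varphi/\rho.$$
By (12), $|\Delta|\le C\varepsilon(\varphi-\tilde P\varphi)$. Telescoping shows that $\Psi=\sum_{j\ge0}\tilde P^j\Delta$ converges absolutely and satisfies $|\Psi|\le C\varepsilon\varphi$.

Set $\Delta'=\varepsilon\kappa\Psi$ and $\Psi_1=(1-\varepsilon\kappa)\Psi$. From $\Delta=\Psi-\tilde P\Psi$ we get
$$\Delta-\Delta'=\sum_G\big(\chi_G\Psi_1-G_*(\chi_G\Psi_1)\big).$$
This has integral zero, and (11) and (15) give the last assertion of (13).

*Smoothness.* For $k\le d+10$ and a constant $q$ chosen below, define
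$$\|\psi\|_{(k)}=\sum_{|\alpha|=k}\int|\partial^\alpha\psi|\,\langle y\rangle^q\,dy.$$
For $\varepsilon$ small in terms of $q$, a displacement of size $O(\varepsilon\langle y\rangle)$ changes the weight by a factor of at most $2$. We claim that
$$\sum_{|\alpha|=k}\|\partial^\alpha P\psi-P\partial^\alpha\psi\|_{(0)}\le C_1\varepsilon\sum_{i\le k}\|\psi\|_{(i)},\tag{16}$$
with $C_1$ independent of $q$ and $\Lambda$.

Interchanging $\partial^\alpha$ and $G_*$ makes an error of this size, because $G$ has linear part $I+O(\varepsilon)$. What remains is $\sum_GG_*h_G$, where $h_G=\partial^\alpha(\chi_G\psi)-\chi_G\partial^\alpha\psi$. Since $\sum_Gh_G=0$, this equals $\sum_G(G_*h_G-h_G)$. By (7), its norm is at most
$$C\varepsilon\sum_G\big\||h_G|+\langle y\rangle|\nabla h_G|\big\|_{(0)}.$$
Every term of $h_G$ contains a derivative of $\chi_G$, which cancels the factor $\langle y\rangle$, and at most $k-1$ derivatives of $\psi$. This proves (16).

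Take $\Lambda\ge C_1+1$, and then take $q$ large. By (14),
$$(1-\varepsilon\kappa(y))\sum_G\chi_G(y)\langle Gy\rangle^q\le(1-\Lambda\varepsilon)\langle y\rangle^q.$$
The gain comes from $\kappa$ inside $B_{2R_1}$ and from the inward moves outside it. So $\tilde P$ contracts $\|\cdot\|_{(0)}$ by the factor $1-\Lambda\varepsilon$. With (16) and the Leibniz rule, this gives
$$\|\tilde P\psi\|_{(k)}\le(1-\varepsilon)\|\psi\|_{(k)}+C\varepsilon\sum_{i<k}\|\psi\|_{(i)}.$$
Sum this over $\psi=\tilde P^j\Delta$, first for finitely many $j$. Since $\|\Delta\|_{(k)}\le C\varepsilon^2$, induction on $k$ gives $\sum_j\|\tilde P^j\Delta\|_{(k)}\le C\varepsilon$. The Sobolev embedding $W^{d+10,1}\subset C^{10}$ completes the proof of (13).

**Step 4: One round of correction.** Fix a centered ball $B$ such that $\frac14B$ contains a cube around $B_{4R_1}$. Since $\int\Delta'=0$, integration in one coordinate at a time gives a field $F^{(0)}$, supported in $\frac14B$, with
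$$\Delta'=\operatorname{div}F^{(0)},\qquad\|F^{(0)}\|_{C^{10}}\le C\varepsilon^2.$$

Call a bounded number of affine maps $H_i=\mathrm{id}+Y_i$ an *$(h,\Theta,L)$-family* if

- $|Y_i|\le h\le C\varepsilon$;
- $\int_{B/2}|f\circ H_i-f|\le L\Omega$;
- each constant field $e_1,\dots,e_d$ is within $C\varepsilon$ of a combination of the $Y_i$ with coefficients of modulus at most $\Theta/h$.

Given such a family and a field $F$ supported in $\frac12B$, there is a field $F'$, supported within distance $Ch$ of the support of $F$, such that for $0\le k\le9$,
$$\|F'\|_{C^k}\le C\Theta h\|F\|_{C^{k+1}},\qquad\Big|\int f\operatorname{div}(F-F')\Big|\le\frac{CL\Theta}h\|F\|_{C^0}\,\Omega.\tag{17}$$

Indeed, the $d$ combinations form a matrix $I+O(\varepsilon)$ at every point of $B$. Inverting it gives $F=\sum_ia_iY_i$. The scalar functions $a_i$ vanish where $F$ does, and $\|a_i\|_{C^k}\le C\Theta h^{-1}\|F\|_{C^k}$ for $k\le10$. Put
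$$F'=\sum_i\Big(a_iY_i-\int_0^1(\mathrm{id}+tY_i)_*(a_iY_i)\,dt\Big).$$
The mean value theorem gives the first bound in (17). By (7), $\operatorname{div}(F-F')=\sum_i(a_i-(H_i)_*a_i)$, which gives the second.

**Step 5: Families at all scales.** Put $G_v=T_vT_1^{-1}=\mathrm{id}+\varepsilon W_v+O(\varepsilon^2)$, where $W_v=X_v-X_1$. Since $X_v=W_v-\sum_u\mu_uW_u$, every available field is a bounded combination of the $W_v$.

On $4B$ we have $\varphi_v\ge c$. By (11) and the triangle inequality, every product $G$ of boundedly many maps $G_v^{\pm1}$ satisfies
$$\int_{2B}|f\circ G-f|\le C\Omega.\tag{18}$$
In particular, the $G_v$ form a $(C\varepsilon,C,C)$-family. We call it the *coarse* family.

For an affine field $Y=(A,b)\ne0$, define, using matrix products,
$$D_vY=(G_vYG_v^{-1}-Y)/\varepsilon=[W_v,Y]+O(\varepsilon|Y|).$$
Direct computation gives
$$[(I,0),Y]=(0,b),\qquad[(0,a),Y]=(0,-Aa),\qquad[(A',b'),(0,a)]=(0,A'a).$$
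By the first two identities, some available field has a bracket with $Y$ that is constant and of norm at least $c|Y|$. By the third, a second bracket turns this constant field in any direction. Therefore:

- (i) Some $v$ satisfies $|D_vY|\ge c|Y|$.
- (ii) Each $e_l$ is within $C\varepsilon$ of a combination of the $D_uD_vY$ with coefficients $O(1/|Y|)$. This is a combination, with coefficients $O(\varepsilon^{-2}/|Y|)$, of conjugates $GYG^{-1}$, where $G$ is a product of at most two of the $G_v$.

We also need an expanding map, to keep nested commutators inside $B$. Write $(I,0)=\sum_vc_vW_v$ with bounded $c_v$. For a large constant $\lambda$, put
$$E=\prod_vG_v^{\lfloor\lambda c_v\rfloor}=\mathrm{id}+\varepsilon\big(\lambda(I,0)+O(1)\big)+O_\lambda(\varepsilon^2).$$
The $O(1)$ term is bounded independently of $\lambda$. Hence $E^{-1}B\subset(1-\lambda\varepsilon/2)B$.

Choose $H_1=G_v$ with $|W_v|\ge c$. Given $H_j=\mathrm{id}+Y_j$, choose $v$ by (i) and put
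$$H_{j+1}=E\,G_vH_jG_v^{-1}H_j^{-1}E^{-1}.$$
Then $Y_{j+1}=\varepsilon E(D_vY_j)H_j^{-1}E^{-1}$, so
$$c\varepsilon|Y_j|\le|Y_{j+1}|\le C\varepsilon|Y_j|.\tag{19}$$

Let $\omega_j=\int_B|f\circ H_j-f|$. Follow a point of $B$ through the six factors of $H_{j+1}$. Each of the four middle factors is within $C\varepsilon$ of the identity, with $C$ independent of $\lambda$ and $j$. For large $\lambda$, all five intermediate points therefore lie in $B$.

Now apply the triangle inequality and change variables. The two factors $H_j^{\pm1}$ contribute at most $(1+C\varepsilon)\omega_j$ each, and (18) covers the other four. Thus $\omega_{j+1}\le3\omega_j+C\Omega$, and $\omega_j\le C3^j\Omega$.

For an integer $t\ge2$, take the first $j$ with $|Y_j|\le\varepsilon^t$. By (19), $j\le2t$ and $|Y_j|\ge c\varepsilon^{t+1}$. By (ii) and (18), the conjugates $GH_jG^{-1}$ form a family with
$$c\varepsilon^{t+1}\le h=2|Y_j|\le2\varepsilon^t,\qquad\Theta=C\varepsilon^{-2},\qquad L=C9^t.\tag{20}$$

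**Step 6: Removing the error.** Apply (17) eight times with the coarse family, starting from $F^{(0)}$. Each round gains a factor $C\varepsilon$ and loses one derivative. We obtain a field $F_1$ with
$$\nu:=\|F_1\|_{C^2}\le C\varepsilon^{10},\qquad\Big|\int f\operatorname{div}(F^{(0)}-F_1)\Big|\le C\varepsilon\Omega.$$

Let $S_j$ be convolution with a fixed even, smooth, compactly supported probability density, rescaled to radius $\varepsilon^j$. Then
$$\|F-S_jF\|_{C^0}\le C\varepsilon^{2j}\|F\|_{C^2},\qquad\|S_jF\|_{C^k}\le\|F\|_{C^k},\qquad\|S_jF\|_{C^{k+1}}\le C\varepsilon^{-j}\|F\|_{C^k}.$$
For $j\ge1$, define
$$F_{j+1}=F_j-S_jF_j+(S_jF_j)',$$
where the correction uses the family (20) with $t=j+5$. The supports grow by $O(\varepsilon)$ in total, so they stay in $\frac12B$. By (17),
$$\|F_{j+1}\|_{C^2}\le3\|F_j\|_{C^2},\qquad\|F_{j+1}\|_{C^0}\le C\varepsilon^{2j}\|F_j\|_{C^2}+C\varepsilon^3\|F_j\|_{C^0}.$$
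Induction gives $\|F_j\|_{C^2}\le3^j\nu$ and $\|F_j\|_{C^0}\le C3^j\varepsilon^{2j-2}\nu$. By interpolation, $\|F_j\|_{C^1}\le C3^j\varepsilon^{j-1}\nu\to0$. Since $f$ is bounded, $\int f\operatorname{div}F_j\to0$.

Summing the second bound in (17) over all rounds yields
$$\Big|\int f\operatorname{div}F_1\Big|\le C\sum_{j\ge1}9^j\varepsilon^{-j-8}\cdot3^j\varepsilon^{2j-2}\,\nu\,\Omega\le C\varepsilon^{-9}\nu\,\Omega\le C\varepsilon\Omega.$$
Hence $|\int f\Delta'|\le C\varepsilon\Omega$. With (13), this proves (10), with a constant independent of $f$. For $\varepsilon\le1/C$, inequality (9) follows, and so does the lemma. ∎
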